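# An exact trade-off between working memory and capacity in the material tempotron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tempotron with $N$ binary synapses and $K\gg1$ time bins is predicted to store one random association per synapse. We determine how much of this capacity an on-line protocol can reach. We consider $\pm1$ synapses, an adjustable threshold, sparse random inputs and unbiased labels, and let $N\to\infty$ before $K\to\infty$. A protocol may compute without limit, but keeps only $S$ bits between presentations. It makes $p$ sweeps through the patterns, in a bounded number of different orders. We prove that the capacity under the budget $pS\le N^2K^{-x}$, for $0<x<1$, is exactly
$$h\Big(\frac{1-\sqrt x}{2}\Big),$$
where $h$ is the binary entropy. This value is attained by a protocol which records the most synchronous time bins and then performs an exponential-time search. Approaching one bit per synapse therefore requires a budget as large as the whole training set, up to a factor $K^{o(1)}$. With a budget of $N^2/K$, the training error tends to that of random guessing.

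## I. Introduction

The tempotron [1] classifies a spike pattern according to whether its potential ever crosses a threshold. Rubin, Monasson and Sompolinsky [2] observed that, on long patterns, even strongly overlapping weight vectors give almost independent responses. Baldassi, Braunstein and Zecchina [3] studied the "material" version, with binned time and binary synapses. Their replica calculation gives a capacity of one pattern per synapse at large $K$. They also proposed an on-line protocol with about $2\sqrt{N/K}$ hidden states per synapse, which learns an extensive number of patterns in simulations. Here we ask how close to the capacity any protocol of this kind can come, if its hidden memory is enlarged and its update rule is arbitrary.

For related binary perceptrons, barriers are known for algorithms that are stable under perturbations of the data [4–6], and for algorithms that fix the synapses one at a time [7]. The square wave perceptron [8] has a capacity tending to one while its overlap gap threshold tends to zero. Closest to our question, Zhang and Sun [9] show that above a critical load, solving the Gaussian binary perceptron takes order $N^2$ linear measurements. These results do not cover a learner that applies arbitrary functions to whole patterns. For such learners, quadratic memory bounds are known for parity learning [10,11] and for one-pass linear prediction on specially constructed instances [12].

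Our result concerns the interior of the quadratic regime. The training set contains about $\alpha N^2\ln K$ bits, so a budget $N^2K^{-x}$ is essentially a fraction $K^{-x}$ of it. We find the capacity for every $x\in(0,1)$, with matching bounds. To our knowledge, no such curve has been published for a neural storage problem.

**The model.** There are $M=\lfloor\alpha N\rfloor$ patterns. Pattern $\mu$ consists of $K$ bins $b=(\mu,t)$, each carrying a vector $\xi_b\in\{0,1\}^N$. As in [3], all entries are independent and equal $1$ with probability $f=1-2^{-1/K}$. The labels $y^\mu\in\{\pm1\}$ are uniform and independent of everything else. Given $J\in\{\pm1\}^N$ and a threshold $\theta$, bin $b$ *fires* if $J\cdot\xi_b>\theta$. The output $\sigma^\mu$ is $+1$ if some bin of $\mu$ fires, and $-1$ otherwise. An *error* is a pattern with $\sigma^\mu\ne y^\mu$.

**On-line protocols.** A *sweep* is a list of $M$ pattern indices, with repetitions allowed. A protocol is shown $p$ sweeps, chosen independently of the data. At each presentation it updates a state of $S\ge1$ bits. The new state is an arbitrary function of the old state, the time, the current pattern and label, and a random seed. The final state and the seed determine $(J,\theta)$.

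The *cost* of the protocol is $pS$. It *uses $d$ orders* if at most $d$ of its sweeps are distinct lists. Thus $d=1$ covers any number of sweeps in a fixed order, and $d=p$ covers reshuffling and sampling with replacement.

## II. Theoretical analysis

### A. The capacity curve

Let $h$ be the binary entropy in bits, and set
$$\Psi(x)=h\Big(\frac{1-\sqrt x}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{x^k}{2k(2k-1)} .$$
The series shows that $\Psi$ is concave and strictly decreasing, from $\Psi(0)=1$ to $\Psi(1)=0$.

**Theorem 1 (lower bound on the cost).** *Fix $0<x\le1$, $0\le\gamma<1/2$, $d\ge1$ and $\alpha$ with $\alpha(1-h(\gamma))>\Psi(x)$. For every sufficiently large $K$ there is $c>0$ such that the following holds for all large $N$. Any protocol that uses $d$ orders and has cost at most $N^2K^{-x}$ makes more than $\gamma M$ errors with probability at least $1-e^{-cN}$.*

**Theorem 2 (matching protocol).** *Fix $0<x<1$ and $0<\alpha<\Psi(x)$. There are constants $p$ and $c>0$ such that the following holds for every sufficiently large $K$ and all large $N$. Some protocol with $p$ sweeps in a fixed order, and cost at most $N^2K^{-x}$, makes no errors with probability at least $1-K^{-c}$.*

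For example, at large $K$ the least cost of error-free learning is about $N^2K^{-0.608}$ at load $0.5$, and about $N^2K^{-0.264}$ at load $0.8$.

The curve has a simple interpretation. Suppose the learner restricts itself to weights having overlap $q$ with a reference vector. These weights carry $\Psi(q^2)$ bits per synapse. A bin fired by one of them almost always has a large projection on the reference vector, and only a fraction of about $K^{-q^2}$ of the bins have such a projection. Theorem 2 stores these bins. Theorem 1 says that no encoding, however adaptive, improves the exponent.

### B. Structure of the space of solutions

We now state the facts needed for Theorem 1. Their proofs are in Section V. Throughout, $K$ is large in terms of the fixed parameters, and $N$ is large in terms of $K$. The letter $c$ denotes positive constants independent of both.

Define
$$g_b=\frac{\xi_b-f\mathbf 1}{\sqrt{Nf(1-f)}},\qquad \kappa=\frac{\theta-f\sum_iJ_i}{\sqrt{Nf(1-f)}},\qquad \ell=\sqrt{2\ln K}.$$
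Bin $b$ fires exactly when $g_b\cdot J>\kappa$. We may take $\theta$ to be an integer in $[-N-1,N]$, so only $O(N^2)$ values of $\kappa$ occur. Write $\bar\Phi$ for the standard Gaussian tail.

**Lemma 3.** *There is a constant $c_0>0$ such that, with probability at least $1-e^{-cN}$, every pair $(J,\kappa)$ with at most $\gamma M$ errors satisfies $c_0\le K\bar\Phi(\kappa)\le1/c_0$.*

Call such $\kappa$ *admissible*. We fix one, and all estimates will be uniform in this choice.

Choose $\gamma'\in(\gamma,1/2)$ and $0<x_0<x_1<x_2<x$ such that
$$R:=\alpha(1-h(\gamma'))>\Psi(x_0).$$
Choose an integer $n_0\ge2d/(1-2\gamma)$ with $2^{1-n_0}\le\gamma'-\gamma$, and set
$$a=2^{-n_0-3}(1-2\gamma)\alpha,\quad \varepsilon=\min\Big\{\frac12,\frac{a^2}{200\alpha}\Big\},\quad \Lambda=\frac2{\varepsilon\ln2},\quad \eta=\frac a{112(1+\alpha)} .$$

A *cloud* is a probability measure $\nu$ on $\{\pm1\}^N$, with mean $m$, such that
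$$\mathbb E_\nu\,e^{v\cdot(J-m)}\le e^{\Lambda|v|^2/2}\qquad\text{for all }v\in\mathbb R^N. \tag{1}$$
Its *self-overlap* is $|m|^2/N$. Clouds play the role of pure states.

**Lemma 4.** *Every nonempty $\mathcal S\subseteq\{\pm1\}^N$ supports a cloud with $\max_J\nu(J)\le2^{\varepsilon N}/|\mathcal S|$.*

**Lemma 5.** *With probability at least $1-e^{-cN}$, every cloud that is supported on vectors with at most $\gamma'M$ errors and has $\max_J\nu(J)\le2^{-\varepsilon N}$ has self-overlap below $x_0$.*

Lemma 4 is in the spirit of Eldan's measure decompositions [13]. Lemma 5 is a multi-overlap first moment bound of the kind used in [4,8].

Now partition the patterns into sets $A,B,C$ with $|A|,|B|\le(\gamma'-\gamma)M$. Denote their data by $X_A,X_B,X_C$. Put $\operatorname{adv}_A(J)=\sum_{\mu\in A}y^\mu\sigma^\mu(J)$ and
$$\mathrm{Sol}_A=\{J:\ \operatorname{adv}_A(J)\ge aN,\ \text{and $J$ makes at most $\gamma M$ errors on }A\cup C\}.$$
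Define $\mathrm{Sol}_B$ symmetrically. The main estimate says that a fixed list of candidates is extremely unlikely to be rich in solutions.

**Proposition 6.** *There is an event $\mathcal T_A$, determined by $(X_A,X_C)$ and of probability at least $1-e^{-cN}$, with the following property. For every value of $X_C$ and every set $\mathcal L\subseteq\{\pm1\}^N$,*
$$\mathbb P\Big(\mathcal T_A,\ |\mathrm{Sol}_A\cap\mathcal L|\ge\max\{2^{2\varepsilon N},\,2^{-4\varepsilon N}|\mathcal L|\}\ \Big|\ X_C\Big)\le\exp(-N^2K^{-x_2}).$$

### C. Proof of Theorem 1

We turn the protocol into a conversation between two parties. Splitting time in this way goes back to Alon and Maass [14]. The subsequent tracking of candidates is related to the treatment of "dangerous" codewords in [15].

**Splitting the patterns.** By averaging, fix the seed and the sweeps. Let $P_{\rm succ}$ be the probability of making at most $\gamma M$ errors.

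Cut each distinct sweep into $L$ consecutive segments of length at most $\lceil M/L\rceil$. Put in $C$ all patterns that occur in more than $n_0$ of these segments. There are at most $dM/n_0\le(1-2\gamma)M/2$ of them. Give every other pattern private dummy segments, so that it lies in exactly $n_0$ segments.

Assign each segment independently and uniformly to Alice or Bob. Put a remaining pattern in $A$ if all its segments are Alice's, in $B$ if all are Bob's, and in $C$ otherwise.

Fix data on which the protocol succeeds, with output $J$. Over the random assignment,
$$\mathbb E|A|\le2^{-n_0}M,\qquad \mathbb E\operatorname{adv}_A(J)\ge2^{-n_0-1}(1-2\gamma)M.$$
Patterns that share no segment are placed independently, so both variances are at most $2dM^2/L$. The same holds for $B$. Take $L$ to be a large constant. By Chebyshev's inequality, with probability at least $1/2$ both sets have size at most $2^{1-n_0}M$ and both advantages are at least $aN$.

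We can therefore fix an assignment with $|A|,|B|\le(\gamma'-\gamma)M$ for which, with probability at least $P_{\rm succ}/2$, the protocol succeeds and its output lies in $\mathrm{Sol}_A\cap\mathrm{Sol}_B$.

Condition on $X_C$ and give it to both parties. Alice also holds $X_A$, and Bob holds $X_B$. Each party simulates its own segments and announces the state after each one. This produces $pL$ messages, with $W=pLS\le LN^2K^{-x}$ bits in total. The messages determine the output.

**Heavy candidates.** Fix an admissible $\kappa$. The data that produce a given prefix $z$ of the conversation form a product set, so $X_A$ and $X_B$ remain independent given $z$. Let
$$a_z(J)=\mathbb P(\mathcal T_A,\,J\in\mathrm{Sol}_A\mid z),\qquad b_z(J)=\mathbb P(\mathcal T_B,\,J\in\mathrm{Sol}_B\mid z).$$
Call $J$ *heavy for Alice* at $z$ if $a_z(J)>2^{-3\varepsilon N}$, and similarly for Bob. Initially nothing is heavy, because the random labels give
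$$\mathbb P(\operatorname{adv}_A(J)\ge aN)\le e^{-a^2N/2\alpha}\le 2^{-3\varepsilon N}.$$

There are at most $2^{W+1}$ prefixes. Call one *rare* if its probability is below $2^{-W-N}$. The conversation meets a rare prefix with probability at most $2^{1-N}$.

Suppose $z$ is not rare. Let $\mathcal L$ be Alice's heavy set and let $\Sigma=\sum_{J\in\mathcal L}a_z(J)$. The law of $X_A$ given $z$ has density at most $2^{W+N}$ with respect to its prior law. Proposition 6 gives
$$\Sigma\le2^{2\varepsilon N}+2^{-4\varepsilon N}|\mathcal L|+2^{W+2N}e^{-N^2K^{-x_2}}.$$
The last term is below $1$ since $x_2<x$. Also $|\mathcal L|\le2^{3\varepsilon N}\Sigma$. Hence
$$\Sigma\le3\cdot2^{2\varepsilon N}. \tag{2}$$

A message changes only one of the functions $a_z,b_z$. So either the output $J$ is heavy for neither party at the end, or it is heavy for exactly one party at some prefix. Given $z$, the event $\mathcal T_A\cap\mathcal T_B\cap\{J\in\mathrm{Sol}_A\cap\mathrm{Sol}_B\}$ has probability $a_z(J)b_z(J)$. The first case thus contributes at most $2^{-6\varepsilon N}$. By (2), summed over the non-rare prefixes of each length, the second contributes at most
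$$2pL\cdot3\cdot2^{2\varepsilon N}\cdot2^{-3\varepsilon N}.$$

Since $p\le N^2$, both contributions are exponentially small. Add the probabilities of a rare prefix and of failure of $\mathcal T_A$ or $\mathcal T_B$, sum over the $O(N^2)$ admissible thresholds, and apply Lemma 3. This gives $P_{\rm succ}\le e^{-cN}$. ∎

## III. Reaching the bound: a learning protocol

We describe the protocol of Theorem 2 here and analyse it in Section VI. Choose $\sqrt x<q_0<q<1$ and $\alpha<\alpha'<\Psi(q^2)$. Define $\kappa$ by $\bar\Phi(\kappa)=f$.

For a small constant $c_1$, set
$$\delta_1=K^{-c_1},\qquad\delta_{j+1}=\delta_j^2,\qquad\omega_j=2\delta_j^{1/4}.$$
For each $j$ with $\delta_j\ge N^{-1/10}$, reserve a separate group of $\lceil\delta_jN\rceil$ synapses. The other $N'\ge(1-2\delta_1)N$ are the *main* synapses, with indicator vector $\mathbf e$. A synapse that has not yet been assigned counts as $0$.

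### A. Recording bursts

A bin is a *burst* if $g_b\cdot\mathbf e\ge q_0\ell$, that is, if unusually many main inputs spike in it. In the first sweep the protocol records the labels, and the main coordinates of every burst and of the first bin of every pattern.

Consider the assignments of the main synapses with exactly $\lfloor(1-q)N'/2\rfloor$ minus signs. Greedy packing gives a subset $\mathcal C_0$ of size at least $2^{\alpha'N}$ with pairwise Hamming distances at least $\rho N$. Here $\rho>0$ depends only on $q$ and $\alpha'$.

Let $\chi(u)=u_+^2+u_+^4$. With $b$ ranging over the recorded bins of pattern $\mu$, define
$$E_\mu(J)=\begin{cases}\sum_b\chi(g_b\cdot J-\kappa+\omega_1),&y^\mu=-1,\\[2pt] \min_b\chi(\kappa+\omega_1-g_b\cdot J),&y^\mu=+1.\end{cases}$$
Fix $\zeta<1/2$ with $2^{\alpha'}\zeta^\alpha>1$. For $\mu=1,\dots,M$, let $\mathcal C_\mu$ consist of the $\lceil\zeta|\mathcal C_{\mu-1}|\rceil$ members of $\mathcal C_{\mu-1}$ with smallest $E_\mu$, breaking ties lexicographically. Assign the main synapses according to the first member of $\mathcal C_M$.

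### B. Removing the remaining errors

The reserved groups are assigned in rounds, following the multiscale idea of Kim and Roche [16].

The *constraints* are all bins of negative patterns, with sign $s_b=-1$, and one bin attaining the minimum in $E_\mu$ for each positive pattern, with sign $s_b=+1$. They are fixed from now on. In round $j$, compute from the current $J$ the deficits
$$D_b=\big(\omega_j-s_b(g_b\cdot J-\kappa)\big)_+ .$$
For each synapse $i$ of group $j$, compute
$$Y_i=\frac2{\delta_j}\sum_bs_bD_b\,g_{bi}.$$
Draw $J_i\in\{\pm1\}$ independently, with mean equal to $Y_i$ clipped to $[-1,1]$. After the last round, output $J$ and the threshold $\theta$ corresponding to $\kappa$.

## IV. Conclusions

For protocols using a bounded number of orders, the large-$K$ capacity at cost $N^2K^{-x}$ is $\Psi(x)$. As $x\to0$ this recovers the value $1$ predicted in [3], but the cost then reaches the size of the training set, up to a factor $K^{o(1)}$.

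The simplified protocol of [3] keeps $O(N\log N)$ bits. Theorem 1 with $x=1$ applies to it, and to every other rule with that much memory, for $o(N/\log N)$ sweeps in a fixed order or for any fixed number of reshuffled sweeps. At every fixed positive load, its advantage over guessing vanishes as $K\to\infty$. The reinforced belief propagation algorithm of [3] keeps $NM$ messages and lies outside the budget.

The results are asymptotic and make no claim about values such as $K=10$, used in the simulations of [3]. Theorem 1 does not cover a number of reshuffled sweeps that grows with $N$. The protocol of Theorem 2 has the optimal cost exponent but takes exponential time.

## V. Appendix: estimates for the lower bound

### A. Preliminaries

Here $o(1)$ refers to $N\to\infty$ followed by $K\to\infty$, and $o_N(1)$ refers to $N\to\infty$ at fixed $K$.

**Gaussian limits.** Fix $K$ and $r$, and let $v_1,\dots,v_r\in[-1,1]^N$. The fields $g_b\cdot v_j$ are sums of independent terms of size $O_K(N^{-1/2})$. Along any sequence on which the matrix $(v_i\cdot v_j/N)$ converges, they converge to a centred Gaussian vector with that covariance, together with their moments and exponential moments. These matrices and the admissible thresholds range over compact sets. Gaussian estimates with slack therefore hold for large $N$, uniformly in the vectors and in $\kappa$.

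For admissible $\kappa$ we have $\kappa=\ell+o(1)$ and $e^{-\kappa^2/2}=\Theta(\ell/K)$. If two standard Gaussians have correlation at most a constant $u<1$, then considering their sum gives
$$\mathbb P(Z>\kappa,\ Z'>\kappa)\le e^{-\kappa^2/(1+u)}\le K^{-1-c}. \tag{3}$$

**Counting.** If independent events have total probability at most $\lambda N$, then
$$\mathbb P(\text{at least $sN$ of them occur})\le(e\lambda/s)^{sN}. \tag{4}$$

**Samples from a cloud.** A cloud has covariance at most $\Lambda I$, with trace at most $N$. For two independent samples, $J\cdot J'$ thus has mean $|m|^2$ and variance at most $3\Lambda N$. Call $(J_1,\dots,J_r)$ a *$u$-simplex* if $|J_i\cdot J_j/N-u|\le N^{-1/3}$ for all $i\ne j$. For fixed $r$, independent samples from a cloud of self-overlap $u$ form a $u$-simplex with probability $1-o_N(1)$.

**Proof of Lemma 3.** If $K\bar\Phi(\kappa)=c_0$, a given $J$ outputs $+1$ on a pattern with probability at most $2c_0$. Take $c_0$ small. By (4) and a union bound, except with probability $e^{-cN}$, no $J$ outputs $+1$ on more than $(1/2-\gamma)M/2$ patterns. This remains true for all larger $\kappa$. The labels are nearly balanced except with exponentially small probability, so all these pairs make more than $\gamma M$ errors.

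If $K\bar\Phi(\kappa)=1/c_0$, the output is $-1$ with probability at most $2e^{-1/c_0}$. The same argument excludes this and all smaller $\kappa$. ∎

**Proof of Lemma 4.** Let $m$ maximize $F(m)=\sum_{J\in\mathcal S}e^{-|J-m|^2/2\Lambda}$ over $\mathbb R^N$, and let $\nu$ be proportional to the summands. The inequality $F(m+\Lambda v)\le F(m)$ is exactly (1). Expanding it at $v=0$ shows that $m$ is the mean of $\nu$. So $m\in[-1,1]^N$, and every summand lies between $e^{-2N/\Lambda}=2^{-\varepsilon N}$ and $1$. ∎

### B. Proof of Lemma 5

Let $u$ be the self-overlap of such a cloud. Subadditivity of entropy and concavity give
$$\varepsilon N\le H(\nu)\le\sum_i\Psi(m_i^2)\le N\Psi(u).$$
Hence $u\le u_1:=\Psi^{-1}(\varepsilon)<1$. It suffices to exclude, for one large constant $r$, all $u$-simplices with $x_0\le u\le u_1$ whose $r$ members each make at most $\gamma'M$ errors.

The average $\bar J$ of such a simplex satisfies $|\bar J|^2\ge x_0N$. There are at most $(r+1)^N$ possible averages. Each arises from at most $\prod_i2^{r\Psi(\bar J_i^2)}\le2^{rN\Psi(x_0)}$ tuples.

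Fix a simplex and put $\pi=1-(1-\bar\Phi(\kappa))^K$, which is bounded away from $0$ and $1$. By (3), any $k$ given members are all silent on a pattern with probability
$$\big(1-k\bar\Phi(\kappa)+O(K^{-1-c})\big)^K=(1-\pi)^k+o(1).$$
By inclusion–exclusion, the joint law of the $r$ outputs is at most twice the law of $r$ independent signs, each equal to $+1$ with probability $\pi$.

Condition on labels with $|\sum_\mu y^\mu|\le N/r$, which fails with exponentially small probability. Let $M_\pm$ count the two labels, and let $\lambda=\gamma'/(1-\gamma')$. One sequence of independent outputs makes at most $\gamma'M$ errors with probability at most
$$\lambda^{-\gamma'M}\big(\pi+(1-\pi)\lambda\big)^{M_+}\big(1-\pi+\pi\lambda\big)^{M_-}\le\lambda^{-\gamma'M}\Big(\frac{1+\lambda}2\Big)^{M-N/r}\le2^{-M(1-h(\gamma'))+N/r}.$$
The first inequality pairs opposite labels and uses the arithmetic–geometric mean inequality.

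The expected number of simplices to be excluded is therefore at most
$$2^{N[\log_2(r+1)+\alpha+1-r(R-\Psi(x_0))]+O(1)},$$
which is exponentially small for large $r$. ∎

### C. A cloud cannot concentrate its firing on few bins

For the rest of this section, only patterns in $A$ are considered. Put $w=\ell^{-2}$ and $\tau=w/3\ell$. The grid $\mathcal G=\tau\mathbb Z^N\cap[-1,1]^N$ has $e^{O(N\ln\ell)}$ points. Call the inputs *regular* if both of the following hold.

- **(R1)** Whenever $|v|_\infty\le\tau$, at most $\eta N$ bins have $|g_b\cdot v|>w$.
- **(R2)** For every cloud $\nu$ of self-overlap at most $x_0$ and every set $F$ of at most $NK^{1-x_1}$ bins, the $\nu$-expected number of firing bins in $F$ is at most $5\eta N$.

**Lemma 7.** *The inputs are regular except with probability $e^{-cN\ell^2}$.*

**Proof.** For (R1), it suffices that the convex function $v\mapsto\sum_b(|g_b\cdot v|-2\ell)_+$ be at most $\eta N\ell$ on $[-1,1]^N$. Its maximum is at a vertex. For a vertex $J$,
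$$\mathbb E\,e^{\ell(|g_b\cdot J|-2\ell)_+}\le1+3e^{-3\ell^2/2}=1+3K^{-3}.$$
The failure probability is thus at most $2^N\exp(3MK^{-2}-\eta N\ell^2)$.

For (R2), let $\delta=(x_1-x_0)/4$ and $r=\lceil K^{1-x_1}/\eta\rceil$. Take a $u$-simplex of size $r$ with $0\le u\le x_0$. Let $\bar J$ be its average and $\bar u=|\bar J|^2/N$. Let $n_b$ count the members that fire bin $b$. Call $b$ *high* if $g_b\cdot\bar J>(\bar u+\delta)\kappa$, and *low* otherwise.

*High bins.* Fix $v\in\mathcal G$ and $J\in\{\pm1\}^N$, and put $s=v\cdot J/N$. In the Gaussian limit, $g_b\cdot J=Z$ and $g_b\cdot v=sZ+Z'$, where $Z'$ is independent of $Z$ and has variance at most $1$. The event
$$g_b\cdot J>\kappa,\qquad g_b\cdot v>(s+\delta/2)\kappa$$
has limiting probability at most
$$\bar\Phi\big((1+\delta/4)\kappa\big)+\bar\Phi(\kappa)\,\bar\Phi(\delta\kappa/4)\le K^{-1-c}.$$
By (4), except with probability $e^{-cN\ell^2}$, it occurs in at most $\eta N$ bins for every pair $(v,J)$. Now round $\bar J$ to a grid point $v$ and apply (R1) to $\bar J-v$. For each member $J_j$ we have $|v\cdot J_j/N-\bar u|\le\tau+o_N(1)$. It follows that every member of every such simplex fires at most $2\eta N$ high bins.

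*Low bins.* In the Gaussian limit the fields $Z_1,\dots,Z_r$ have common correlation $u$. Their average $\bar Z$ has variance $\bar u=u+(1-u)/r$ and is independent of the differences $Z_j-\bar Z$. A sum of $k$ of these differences has variance at most $k(1-u)$. Given $\bar Z=z\le(\bar u+\delta)\kappa$, any $k$ given members therefore all fire with probability at most $G(z)^k$, where
$$G(z)=\exp\Big(-\frac{(\kappa-z)^2}{2(1-u)}\Big).$$
For these $z$ we have $G(z)\le K^{-(1-x_0-3\delta)}$. A Gaussian integral over all $z$ gives
$$\mathbb E\,G(\bar Z)\le e^{-\kappa^2/(2(1-u+\bar u))}=K^{-1+o(1)}.$$
Note that $re^\ell K^{-(1-x_0-3\delta)}=K^{-\delta+o(1)}$. Using $e^{\ell(n-1)_+}\le1+\sum_{k\ge2}\binom nke^{\ell k}$, we obtain
$$\mathbb E\exp\big(\ell\,(n_b-1)_+\mathbf 1_{b\text{ low}}\big)\le1+re^\ell K^{-1+o(1)}\sum_{k\ge2}\big(K^{-\delta+o(1)}\big)^{k-1}\le1+\frac rK .$$
There are at most $MK$ independent bins and $2^{rN}$ simplices. So $\sum_{b\text{ low}}(n_b-1)_+\le\eta rN$ for all simplices, except with probability
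$$2^{rN}e^{rM-\eta rN\ell}\le e^{-cN\ell^2}.$$

Combining the two bounds, every such simplex and every allowed $F$ satisfy
$$\sum_{b\in F}n_b\le2\eta rN+\eta rN+|F|\le4\eta rN.$$
Apply this to $r$ independent samples from $\nu$, which form a simplex with probability $1-o_N(1)$. This proves (R2). ∎

### D. The event $\mathcal T_A$

For $v\in\mathcal G$, the *$v$-cell* of bin $b$ is the interval $[(k-\frac12)w,(k+\frac12)w)$, with $k\in\mathbb Z$, that contains $g_b\cdot v$. Let $Q_v$ be the law of the inputs conditioned on all bins having their observed $v$-cells. The bins are independent under $Q_v$. Call $J$ *transverse* to $v$ if $(v\cdot J)^2\le x_1N|v|^2$.

Let $\mathcal T_A$ be the event that all of the following hold.

- **(T1)** The inputs are regular, and $Q_v(\text{regular})\ge0.9$ for every $v\in\mathcal G$.
- **(T2)** $|\sum_{\mu\in A}y^\mu|\le\eta N$, and for every $J$ at most $\eta N$ bins have $|g_b\cdot J-\kappa|\le4w$.
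- **(T3)** For every $v\in\mathcal G$ and every $J$ transverse to it, all but $\eta N$ patterns satisfy $|Q_v(\sigma^\mu(J)=-1)-\mathbb P(\sigma^\mu(J)=-1)|\le\eta$.
- **(T4)** Every cloud on $\mathrm{Sol}_A$ with $\max\nu\le2^{-\varepsilon N}$ has self-overlap below $x_0$.

Each fails with probability at most $e^{-cN}$, as we now check.

For (T1), Lemma 7 and Markov's inequality bound the failure probability by $(1+10|\mathcal G|)e^{-cN\ell^2}$.

For (T2), a bin lies in the window with probability $O(w\ell/K)$. Apply (4) with $\lambda=O(1/\ell)$ and a union bound over $J$. Hoeffding's inequality handles the labels.

Property (T4) follows from Lemma 5, since members of $\mathrm{Sol}_A$ make at most $\gamma M+|B|\le\gamma'M$ errors in total.

For (T3), let $\varphi$ be the probability that a bin fires given its cell. Then
$$\mathbb E\varphi^2=\sum_{\text{cells}}\frac{\mathbb P(\text{cell, fire})^2}{\mathbb P(\text{cell})}.$$
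This sum passes to the Gaussian limit, because the cell boundaries have zero limiting mass, each term is at most $\mathbb P(\text{cell})$, and $g_b\cdot v$ is tight. In the limit, conditioning on the exact value of $g_b\cdot v$ can only increase $\mathbb E\varphi^2$. Two conditionally independent copies of $g_b\cdot J$ then have correlation at most $x_1$, by transversality. So (3) gives $\mathbb E\varphi^2\le K^{-1-c}$.

The variance of $Q_v(\sigma^\mu(J)=-1)$ is therefore
$$(1-2\mathbb E\varphi+\mathbb E\varphi^2)^K-(1-\mathbb E\varphi)^{2K}\le K\,\mathbb E\varphi^2\le K^{-c}.$$
By Chebyshev's inequality and (4), a given pair $(v,J)$ violates (T3) with probability at most $e^{-cN\ell^2}$. There are only $e^{O(N\ln\ell)}$ pairs.

### E. Proof of Proposition 6

We need a version of Marton's coupling [17] that counts strongly altered bins.

**Lemma 8.** *Fix $0<\beta\le1$. Condition the input law on an event of probability at least $e^{-\Gamma}$. The result can be coupled with the unconditioned law so that the expected number of bins differing in more than $3\beta Nf$ entries is at most $2\Gamma/(\beta^2Nf)+o_N(1)$.*

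**Proof.** Reveal the entries one at a time. Let $\pi_i$ be the probability, under the conditioned law, that the next entry is $1$ given the earlier ones. Couple it with a fresh Bernoulli$(f)$ entry so that the two differ with probability $|\pi_i-f|$.

Let $k_i$ be the relative entropy of Bernoulli$(\pi_i)$ with respect to Bernoulli$(f)$. The chain rule gives $\mathbb E\sum_ik_i\le\Gamma$. Since $k_i\ge(\sqrt{\pi_i}-\sqrt f)^2$,
$$|\pi_i-f|\le k_i+2\sqrt{fk_i}\le\beta f+2k_i/\beta .$$
The expected number of bins with $\sum_{i\in b}k_i>\beta^2Nf/2$ is at most $2\Gamma/(\beta^2Nf)$. Every other bin has $\sum_{i\in b}|\pi_i-f|\le2\beta Nf$. By Azuma's inequality, the number of disagreements in a bin exceeds $\sum_{i\in b}|\pi_i-f|+\beta Nf$ with probability at most $e^{-\beta^2f^2N/2}$. ∎

Suppose now that the event in Proposition 6 has probability greater than $\exp(-N^2K^{-x_2})$. For each $X_A$ in it, Lemma 4 gives a cloud $\nu$ on $\mathrm{Sol}_A\cap\mathcal L$ with
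$$\max_J\nu(J)\le\min\{2^{-\varepsilon N},\ 2^{5\varepsilon N}/|\mathcal L|\}. \tag{5}$$
By (T4) its mean satisfies $|m|^2\le x_0N$. Choose $v\in\mathcal G$ with $|m-v|_\infty\le\tau$.

The *type* of $X_A$ consists of its labels, the vector $v$, and all its $v$-cells. There are $e^{O_K(N\ln N)}$ types. So the part of the event having some particular type has probability at least $e^{-\Gamma}$, where $\Gamma=2N^2K^{-x_2}$. Fix that type.

Let $\xi$ have the input law conditioned on this part of the event, and let $\xi'$ have the law $Q_v$. Give both the labels of the type. Both laws are conditioned on events of probability at least $e^{-\Gamma}$. Couple each to a common unconditioned input by Lemma 8, with $\beta=\ell^{-8}$.

Call a bin *far* if $\xi_b$ and $\xi'_b$ differ in more than $6\beta Nf$ entries. Since $f\ge1/2K$, the expected number of far bins is at most $16\ell^{16}NK^{1-x_2}+o_N(1)$.

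Let $\operatorname{adv}'$ denote the advantage on $\xi'$. If $J$ is transverse to $v$, then (T2) and (T3) give
$$\mathbb E\operatorname{adv}'(J)\le(3+2\alpha)\eta N\le aN/4.$$
The patterns are independent under $Q_v$, so Hoeffding's inequality gives
$$Q_v\big(\operatorname{adv}'(J)\ge aN/2\big)\le e^{-a^2N/32\alpha}\le2^{-6\varepsilon N}.$$

By Markov's inequality and (T1), some realization $(\xi,\xi')$ has all three of the following properties:

1. At most $NK^{1-x_1}$ bins are far.
2. Both inputs are regular.
3. At most $N2^{-6\varepsilon N}|\mathcal L|$ transverse members of $\mathcal L$ have $\operatorname{adv}'\ge aN/2$.

Fix this realization and draw $J$ from the cloud $\nu$ of $\xi$. We have $|v\cdot m|\le|v|\sqrt{x_0N}$ and $\operatorname{Var}_\nu(v\cdot J)\le\Lambda|v|^2$, so $J$ is transverse with probability $1-o_N(1)$. Property 3 and (5) then imply
$$\nu(\operatorname{adv}'\ge aN/2)=o_N(1). \tag{6}$$

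On the other hand, write
$$(g_b-g'_b)\cdot J=(g_b-g_b')\cdot(J-m)+(g_b-g'_b)\cdot v+g_b\cdot(m-v)-g'_b\cdot(m-v).$$
The second term is at most $w$ in absolute value, because the cells agree. A bin that fires in exactly one of the two inputs must therefore belong to one of four classes.

- It is far and fires in one of the inputs. By (R2), there are at most $10\eta N$ such bins on average.
- It is not far, and the first term exceeds $w$ in absolute value. Here $|g_b-g_b'|^2\le12\beta$, so by (1) this has probability at most $2e^{-\ell^4/24\Lambda}$. There are at most $\eta N$ such bins on average.
- The third or fourth term exceeds $w$ in absolute value. By (R1), there are at most $2\eta N$ such bins.
- It has $|g_b\cdot J-\kappa|\le4w$. By (T2), there are at most $\eta N$ such bins.

With $\nu$-probability at least $1/2$, the outputs thus differ on at most $28\eta N$ patterns. In that case $\operatorname{adv}'(J)\ge aN-56\eta N\ge aN/2$. This contradicts (6). ∎

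## VI. Appendix: proof of Theorem 2

### A. The first sweep

Fix $J\in\mathcal C_0$. In the Gaussian limit, $Z=g_b\cdot J$ has variance $1-O(\delta_1)$. Also $g_b\cdot\mathbf e=qZ+Z'$, where $Z'$ is independent of $Z$ and has variance at most $1$. Since $\ell\omega_1$ and $\ell^2\delta_1$ tend to zero, for each fixed $k$ we have
$$\mathbb P(Z>\kappa\pm\omega_1)=(1+o(1))f,\qquad\mathbb E(Z-\kappa+\omega_1)_+^k=O(1/K).$$

If $Z\ge\kappa-\omega_1$ and the bin is not a burst, then $Z'\le-(q-q_0)\ell/2$. Hence
$$\mathbb E\big[1+\chi(Z-\kappa+\omega_1);\ Z\ge\kappa-\omega_1,\ \text{not a burst}\big]\le K^{-1-c_2}. \tag{7}$$
Here $c_2>0$ is a sufficiently small constant depending only on $q,q_0,\rho$.

For either value of the label, and for distinct $J,J'\in\mathcal C_0$, it follows that
$$\mathbb P(E_\mu(J)=0)=\tfrac12+o(1),\qquad \operatorname{Cov}\big(\mathbf 1_{E_\mu(J)=0},\mathbf 1_{E_\mu(J')=0}\big)\le K^{-c_2},\qquad\mathbb E\,E_\mu(J)^2=O(\ell^8).$$
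The first estimate uses (7) and $(1-f)^K=1/2$. For the second, independence of the bins bounds the covariance by the expected number of bins in which both fields are at least $\kappa-\omega_1$. This is estimated as in (3), with correlation at most $1-2\rho$. The third follows from the moment bound for a negative label, and by using the first bin for a positive label.

The set $\mathcal C_{\mu-1}$ is exponentially large and independent of pattern $\mu$. Let $E_\mu^*=\max_{\mathcal C_\mu}E_\mu$. By Chebyshev's inequality, $\mathbb P(E^*_\mu>0)=O(K^{-c_2})$. Moreover $E_\mu^*$ is at most twice the average of $E_\mu$ over $\mathcal C_{\mu-1}$, because $\zeta<1/2$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,E^*_\mu=O(\ell^4K^{-c_2/2}).$$

The chosen $J$ depends only on the recorded data. Given those data, an unrecorded bin has its original law conditioned on not being a burst, an event of probability at least $1/2$. By (7), the unrecorded bins of negative patterns contribute $O(NK^{-c_2})$ in expectation to $\sum_b\chi(D_b)$.

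Let $\mathcal E_j=\sum_b\chi(D_b)$ at the start of round $j$. With $c_1=c_2/10$, we have shown that $\mathbb E\,\mathcal E_1\le\delta_1^4N$.

### B. The correction rounds

Condition on everything used before round $j$, and suppose that $\mathcal E_j\le\delta_j^3N$. Then $\sum_bD_b^2\le\delta_j^3N$ and $D_b\le N^{1/4}$. The inputs to group $j$ have not been used, so they retain their original law. Thus $\operatorname{Var}Y_i\le4\delta_j$, and each term of $Y_i$ is $o_N(1)$.

Fix a constraint $b$. With probability at least $1/2$, the terms of $Y_i$ other than that of $b$ have a sum in $[-\frac12,\frac12]$. The clipping is then inactive for both values of $g_{bi}$. In the remaining cases the conditional mean of $s_bg_{bi}J_i$ is still nonnegative, because clipping is monotone and $g_{bi}$ is centred. As $\mathbb Eg_{bi}^2=1/N$,
$$\mathbb E[s_bg_{bi}J_i]\ge\frac{D_b}{\delta_jN}.$$
The increment of $s_bg_b\cdot J$ in this round therefore has mean at least $D_b$.

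This increment is a sum of independent terms of size $O_K(N^{-1/2})$, with total variance at most $2\delta_j$. By Bernstein's inequality, its deviation $\Delta_b$ from the mean satisfies
$$\mathbb P(|\Delta_b|>s)\le2\exp(-s\,\delta_j^{-3/4}/8)\qquad\text{for }s\ge\delta_j^{1/4}.$$
Since $\omega_j-\omega_{j+1}\ge\delta_j^{1/4}$, the new deficit obeys $D_b'\le(|\Delta_b|-\delta_j^{1/4})_+$. So both $\mathbb P(D_b'>0)$ and $\mathbb E\chi(D'_b)$ are $O(e^{-\delta_j^{-1/2}/8})$. Summing over at most $MK$ constraints, and using $K\le\delta_j^{-1/c_1}$, gives
$$\mathbb E\,\mathcal E_{j+1}\le\delta_{j+1}^4N.$$

By Markov's inequality, the condition $\mathcal E_j\le\delta_j^3N$ holds in every round except with probability $\sum_j\delta_j\le2\delta_1$. In the last round $\delta_j<N^{-1/20}$, so all the new deficits vanish with probability $1-o_N(1)$. Every constraint then holds with positive margin, and every pattern is classified correctly.

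### C. The cost

A bin is a burst with probability at most $K^{-q_0^2}$. With probability $1-o_N(1)$, the first sweep records $O(NK^{1-q_0^2})$ bins, each with at most $2fN$ spikes. Such a bin takes at most $Nh(2f)+1=O(N\ln K/K)$ bits. The first sweep thus needs $O(N^2K^{-q_0^2}\ln K)$ bits, and the protocol gives up if this is exceeded.

A correction round takes one sweep. The protocol keeps the current $J$ and the selected bin of each positive pattern. Each $Y_i$ is determined by the eight integer counters
$$\sum_{b:\,D_b>0}s_b^{\,k_1}(J\cdot\xi_b)^{k_2}\,\xi_{bi}^{\,k_3},\qquad k_1,k_2,k_3\in\{0,1\}.$$
So a round needs $O(N\log N)$ bits.

After $j_0=\lceil\log_2(2/c_1)\rceil$ rounds, at most $2NK^{-2}$ synapses are unassigned. One more sweep records all inputs to these synapses and all the integers $J\cdot\xi_b$, using $O(N^2/K)$ bits. The remaining rounds are computed from this record.

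The number of sweeps is $p=j_0+2$, which is independent of $K$ and $N$. Since $x<q_0^2<1$, the cost is at most $N^2K^{-x}$. The failure probability is at most $3K^{-c_1}$. ∎
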